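\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}

\title{Group and Global Network Inference below the Noise Level:\\ A Gaussian Experiment Indexed by Trees}
\author{Claude}
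\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral tests for membership profiles, such as the SIMPLE-RC test of Fan, Fan, Lv and Yang (2022), use the eigenvalues of a network that exceed the noise level and discard the others. We determine what can be inferred from signals below that level. When the signal-to-noise ratio $\lambda$ decays like any power of the network size $n$, we prove that the network is asymptotically equivalent, in the sense of Le Cam, to a finite Gaussian sequence model whose means are rescaled tree densities. The equivalence is uniform over all bounded kernels and holds from bounded degrees to dense graphs. Two models whose tree densities first differ at $k$ edges become distinguishable exactly at $\lambda\asymp n^{-1/(2k)}$, with an explicit limiting error. For testing whether a group of nodes share a membership profile, we find the detection boundary with its constant, and give a test of finite-sample level that is consistent whenever any test is. For testing the number of communities $K$ in a generic assortative mixed membership model, the boundary is $\lambda\asymp n^{-1/(4h-2)}$, where $h$ is the least integer for which there are at least $K$ rooted trees with at most $h$ nodes. The lower bounds hold against all tests. They follow from a new inequality for the chi-square divergence between two latent variable networks, neither of which has to be close to an Erd\H{o}s--R\'enyi graph.
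\end{abstract}

\noindent\textbf{Keywords:} network inference, group testing, weak signals, asymptotic equivalence, signed tree counts.

\section{Introduction}

Network inference has a global side, which concerns the number of communities or the model as a whole, and a local side, which concerns given nodes. On the local side, the SIMPLE test \cite{SIMPLE} compares the membership profiles of two nodes through the leading eigenvectors of the adjacency matrix. Fan, Fan, Lv and Yang \cite{RC} extended it to groups of nodes, non-sharp nulls and weaker signals. When the average degree is of order $q^2$, the noise level in the spectrum is of order $q$, and their group test SIMPLE-RC keeps eigenvalues much larger than $q\log n$. They allow the smallest nonzero eigenvalue $d_K$ of the mean matrix to be less than $q$. Their power guarantee is then empty: for a fixed number of balanced communities, it needs two profiles at a distance much larger than $(q/d_K)\sqrt{\log n}$. They leave the effect of discarding weak eigenvalues as a question for further study.

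This paper determines how much information such eigenvalues carry. Let the edge probabilities differ from a baseline by a multiple of a bounded kernel $Q(z_i,z_j)$ of latent node types, scaled so that the eigenvalues of the difference are at most $\lambda q$. For a tree $\tau$ with $|\tau|$ edges, let $t(\tau)=\E\prod_{ij\in\tau}Q(z_i,z_j)$. Our main result is that, if $n\lambda^{2D+2}\to0$ for some fixed $D$, then observing the network is asymptotically equivalent to observing
\begin{equation}\label{intro}
Y_\tau=\sqrt{n/\aut(\tau)}\;\lambda^{|\tau|}\,t(\tau)+Z_\tau,\qquad 1\le|\tau|\le D,
\end{equation}
with independent standard normal $Z_\tau$. There is no assumption on the rank, the eigengaps or the smoothness of $Q$, and the degrees may be bounded. For local inference the same holds with trees in which the group nodes are marked. Every testing problem, and every estimation problem with bounded loss, thus reduces to a problem about a normal mean of fixed dimension.

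Three consequences follow. First, there is an infinite sequence of detection boundaries $\lambda\asymp n^{-1/(2k)}$, $k=1,2,\ldots$, below the noise level. Second, whether the profiles in a group of $m$ nodes differ is decided by one explicit quantity. When the expected degrees in the group differ, the boundary is $\lambda\asymp m^{-1/4}$; otherwise larger trees set the boundary. Third, the number of communities can be tested far below the noise level, although the worst case requires a nonvanishing signal-to-noise ratio \cite{JKLW}. The sharp exponent for a generic model is found by counting rooted trees. We also give the boundaries for the last two problems when weak eigenvalues occur together with strong ones, as in \cite{RC}.

The main difficulty is the lower bound. The earlier sharp bounds known to us in this regime use a null with independent edges, possibly after conditioning on labels, or apply only to low-degree polynomials. Here the likelihood ratio is a quotient of two mixtures, and both are typically far from an Erd\H{o}s--R\'enyi graph. Theorem \ref{thm:pair} bounds its second moment with the sharp leading constant.

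Section \ref{sec:model} describes the model, Section \ref{sec:main} states the results, and Section \ref{sec:road} explains the method and its sources. All proofs are in the Supplementary Material.

\section{Model setting}\label{sec:model}

Let $X=(x_{ij})$ be the adjacency matrix of a simple undirected graph on $[n]$. Signals are measured relative to known baseline probabilities $\theta_e\in(0,1)$, one for each pair $e=\{i,j\}$. The main case is $\theta_e\equiv\theta$, but the baseline may contain known degree heterogeneity or known strong communities. Put
\[
v_e=\theta_e(1-\theta_e),\qquad \xi_e=(x_e-\theta_e)/\sqrt{v_e},\qquad q=(n\min_e v_e)^{1/2}.
\]

\begin{definition}
A law $\sP$ of $X$ is a \emph{latent model of strength $\lambda$} if there are independent random elements $z_1,\ldots,z_n$, given which the edges are independent and
\[
\E[\xi_{ij}\mid z]=b_{ij}(z_i,z_j),\qquad |b_{ij}|\le\beta:=\lambda/\sqrt n .
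\]
\end{definition}

The following condition is in force throughout. It allows bounded degrees, and it keeps the edge probabilities comparable to the baseline.

\begin{condition}\label{cond}
For a constant $c_0\in(0,1)$, we have $q\ge c_0$ and $\e:=\lambda/q\le1-c_0$.
\end{condition}

We identify a graph $G$ on $[n]$ with its edge set. We write $|G|$ for its number of edges, $V(G)$ for the set of their endpoints, and $\xi^G=\prod_{e\in G}\xi_e$. Let $\cT_D$ be the set of trees on subsets of $[n]$ with between $1$ and $D$ edges. The \emph{tree distance} $\sigma_D$ between two models $\sP,\sP'$ is defined by
\[
\sigma_D^2=\sum_{T\in\cT_D}\Delta(T)^2,\qquad \Delta(T)=\E_{\sP}\xi^T-\E_{\sP'}\xi^T .
\]
The two models \emph{agree outside} $\cM\subseteq[n]$ if they give the same law to the subgraph induced on $[n]\setminus\cM$. This always holds for $\cM=[n]$.

Suppose next that the nodes have known colors from a fixed finite set. A \emph{kernel model} is a latent model in which nodes of the same color have identically distributed types and $b_{ij}=\beta Q(z_i,z_j)$, where $Q$ is symmetric and $|Q|\le1$. The type space, the type distributions and $Q$ are arbitrary. For an isomorphism class $\tau$ of colored trees, let $N_\tau$ be its number of copies on $[n]$. Each copy $T$ has $\E_{\sP}\xi^T=\beta^{|\tau|}t_{\sP}(\tau)$, where $t_{\sP}(\tau)=\E\prod_{ij\in T}Q(z_i,z_j)$ is the \emph{tree density}.

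Our applications concern the mixed membership model \cite{Airoldi}. Here $\theta_e\equiv\theta\le1/2$ and $v_e\equiv v$, the types are probability vectors $\pi_i\in\R^K$, and the mean matrix is
\begin{equation}\label{MM}
H=\Pi P_n\Pi^\top,\qquad \Pi=(\pi_1,\ldots,\pi_n)^\top,\qquad P_n=\theta\one\one^\top+\sqrt v\,\beta B,
\end{equation}
with $B$ symmetric and $\max_{k,l}|B_{kl}|\le1$. All eigenvalues of $H$ but the first are at most $\lambda q$ in modulus. So $\lambda$ bounds the signal-to-noise ratios $|d_k|/q$, $k\ge2$, of \cite{RC}.

We write $\TV$ for total variation distance, $\Phi$ for the standard normal distribution function, and $\sv_K$ for the $K$th largest singular value. A rooted tree $\tau$ has $\ell(\tau)=|\tau|+1$ nodes and may consist of its root alone. The number of automorphisms, preserving colors and the root if there is one, is $\aut(\tau)$. The notation $A_n\gtrsim_P a_n$ means $a_n/A_n=O_P(1)$. Constants $c,C>0$ do not depend on $n$.

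\section{Network inference below the noise level}\label{sec:main}

\subsection{Testing one latent model against another}

The first theorem is the basis for the others. Recall that $1-\TV$ is the least possible sum of the two error probabilities of a test.

\begin{theorem}\label{thm:pair}
Let $\sP,\sP'$ be latent models of strength $\lambda$ that agree outside a set of $m$ nodes, $1\le m\le n$.
\begin{enumerate}
\item[(i)] There are positive constants $\lambda_0,C_0$ depending only on $c_0$, with $C_0\lambda_0^2<1$, and constants $C_D$ depending only on $c_0,D$, such that for all $n$, $D$ and $\lambda\le\lambda_0$,
\begin{equation}\label{chi}
\log\{1+\chi^2(\sP\|\sP')\}\le(1+C_D\lambda)\,\sigma_D^2+m(C_0\lambda^2)^{D+1}+C_0\lambda^6 .
\end{equation}
\item[(ii)] If $D$ is fixed and $m\lambda^{2D+2}\to0$, then along any sequence of such pairs,
\[
\TV(\sP,\sP')=2\Phi(\sigma_D/2)-1+o(1).
\]
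If also $\sigma_D=O(1)$, then under $\sP'$,
\begin{equation}\label{LAN}
\log\frac{d\sP}{d\sP'}=\sum_{T\in\cT_D}\Delta(T)\,(\xi^T-\E_{\sP'}\xi^T)-\frac{\sigma_D^2}2+o_P(1).
\end{equation}
\end{enumerate}
\end{theorem}

For fixed kernels, no rate of decay has to be imposed on $\lambda$.

\begin{corollary}\label{cor}
Let $\sP,\sP'$ be kernel models with one color whose kernels and type distributions do not depend on $n$. Let $k\le\infty$ be the least number of edges of a tree on which their densities differ. If $k<\infty$, then for every sequence $\lambda$,
\[
\TV(\sP,\sP')=2\Phi\big(\tfrac12A\sqrt n\,\lambda^k\big)-1+o(1),\qquad
A^2=\sum_{|\tau|=k}\frac{\{t_{\sP}(\tau)-t_{\sP'}(\tau)\}^2}{\aut(\tau)} .
\]
If $k=\infty$ and $\lambda\le\lambda_0$, the models are mutually contiguous and $\TV(\sP,\sP')=O(\lambda^3)$.
\end{corollary}

Every finite $k$ occurs, already in \eqref{MM} with $K=2$. Take $Q(z,z')=(z+z')/2$ and two laws on $[0,1]$ whose moments first differ at order $k$. The first tree that separates them is the star with $k$ edges. The case $k=\infty$ is known as fractional isomorphism \cite{GR}. It is the analogue for kernels of two graphs that color refinement cannot tell apart.

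\subsection{The Gaussian experiment}

The approximation holds for the whole nonparametric family at once.

\begin{theorem}\label{thm:LeCam}
Fix $D$ and the number of colors, and assume $n\lambda^{2D+2}\to0$. For a kernel model $\sP$ of strength $\lambda$, let $\mathsf G_{\sP}$ be the law of the independent variables
\[
Y_\tau\sim N\big(\sqrt{N_\tau}\,\beta^{|\tau|}\,t_{\sP}(\tau),\,1\big),\qquad 1\le|\tau|\le D,\quad N_\tau>0 .
\]
There are Markov kernels $\mathsf K_n,\mathsf K_n'$, not depending on $\sP$, such that
\[
\sup_{\sP}\TV(\mathsf K_n\sP,\mathsf G_{\sP})\to0
\qquad\text{and}\qquad
\sup_{\sP}\TV(\mathsf K'_n\mathsf G_{\sP},\sP)\to0,
\]
where the suprema are over all kernel models of strength $\lambda$.
\end{theorem}

With one color, these means differ from those in \eqref{intro} by $O(n^{-1/2})$. The kernel $\mathsf K_n$ is a slight randomization of the signed tree counts, so finitely many such counts are asymptotically sufficient. Since the Gaussian model has bounded dimension, two composite hypotheses can be tested consistently if and only if the tree distance between them diverges.

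\subsection{Testing a group of nodes}\label{sec:group}

Consider \eqref{MM} with a group $\cM$ of $m$ nodes, where $m\to\infty$ and $m\le n/2$. Profiles have law $\nu$ outside $\cM$ and law $\mu$ inside, and $K,B,\nu,\mu$ are fixed. Let $\bar\pi$ and $\Sigma$ be the mean and covariance matrix of $\mu$. The sharp null is that $\mu$ is a point mass. The non-sharp null, as in \cite{RC}, is that its support has diameter at most $c_{1n}$.

Call the nodes of $\cM$ \emph{marked}. For a rooted tree $\tau$ with $r(\tau)$ marked nodes, let $\tau_1,\ldots,\tau_k$ be the subtrees rooted at the children of its root. Define recursively
\begin{equation}\label{u}
u_\tau=\E\Big[\pi\prod_{j=1}^k\pi^\top Bu_{\tau_j}\Big]\in\R^K,
\end{equation}
where $\pi\sim\nu$ if the root is unmarked and $\pi=\bar\pi$ if it is marked. The information that the network holds on one profile is the matrix
\[
J=\sum_{\ell(\tau)\le D}\omega_\tau\,Bu_\tau u_\tau^\top B,\qquad
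\omega_\tau=\frac{\lambda^{2\ell(\tau)}}{\aut(\tau)}\Big(\frac mn\Big)^{r(\tau)}\Big(1-\frac mn\Big)^{\ell(\tau)-r(\tau)} .
\]

Our test keeps the coupling of nodes from \cite{RC} and replaces eigenvectors by tree counts. A set $\cA$ of rooted copies of $\tau$ defines the \emph{tree feature}
\begin{equation}\label{feature}
\phi(l)=\sum_{T\in\cA\text{ with root }l}\xi^T .
\end{equation}
For example, the tree with two nodes gives a centered degree. Choose $\lfloor m/4\rfloor$ disjoint pairs in $\cM$, and let $\cR\subset[n]$ be the set of all uncoupled nodes. Let $\phi_\tau$ be the feature formed from all copies of $\tau$ in $\cR$. For a pair $a=(i,j)$ and $l\in\cR$, put $y_{al}=(x_{il}-x_{jl})\phi_\tau(l)$, and, with $0/0=0$,
\[
\Psi_\tau=\sum_a\sum_{l<l'}y_{al}y_{al'}\Big/\Big(\sum_a\sum_{l<l'}y_{al}^2y_{al'}^2\Big)^{1/2}.
\]
The \emph{group test} rejects if $\max_{\ell(\tau)\le D}\Psi_\tau>\sqrt{n_D/\alpha}$, where $n_D$ is the number of rooted trees used. It runs in polynomial time and uses no model parameter except $\theta$.

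\begin{theorem}\label{thm:group}
Assume $m\lambda^{2D+2}\to0$ for a fixed $D$, and put $\gamma_n^2=\frac m2\tr\{(J\Sigma)^2\}$.
\begin{enumerate}
\item[(i)] The total variation distance between the models with group laws $\mu$ and $\delta_{\bar\pi}$ is $2\Phi(\gamma_n/2)-1+o(1)$. Hence no test is consistent unless $\gamma_n\to\infty$.
\item[(ii)] Under the sharp null, the group test has size at most $\alpha$ for every $n$. Its power tends to one if $\gamma_n\to\infty$.
\item[(iii)] For every $c_{1n}\to0$, there is a test of the non-sharp null, with asymptotic size at most $\alpha$ uniformly over \eqref{MM}, whose power tends to one if $\gamma_n\to\infty$.
\end{enumerate}
\end{theorem}

To read off the boundary, let $\ell$ be the least number of nodes of an unmarked tree with $\Sigma Bu_\tau\ne0$. Suppose that $\ell\le D$ and $\Sigma B\bar\pi\ne0$. Then $\gamma_n\asymp\sqrt m\,(\lambda^{2\ell}+\lambda^2m/n)$, so the group can be tested exactly when
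\[
m\gg\min\{\lambda^{-4\ell},\ n^{2/3}\lambda^{-4/3}\}.
\]
The case $\ell=1$ means that expected degrees vary within the group. The second term comes from edges inside the group. It remains when no unmarked tree is informative, as in a balanced symmetric block model.

\subsection{Testing the number of communities}

Now let all profiles have law $\nu$, with $K\ge2$ and $\E\pi\pi^\top$ nonsingular. Let $h=h(\nu,B)\le\infty$ be the least integer such that the vectors $u_\tau$, over unmarked trees with $\ell(\tau)\le h$, span $\R^K$. The null hypothesis is that the edges are independent given a mean matrix of rank at most $K-1$ with entries at most $2\theta$. It includes degree-corrected models with fewer than $K$ communities.

Split $[n]$ into three parts $\mathcal N_1,\mathcal N_2,\mathcal N_3$ of nearly equal size. For $s=1,2$, let $F_s$ have one column for each of the $n_D$ unmarked rooted trees with at most $D$ nodes. The column is the feature \eqref{feature} formed from the copies with root in $\mathcal N_s$ and all other nodes in $\mathcal N_3$, scaled to unit length unless it is zero. Let $X_{12}$ be the $\mathcal N_1\times\mathcal N_2$ block of $X$. The \emph{rank test} rejects if
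\[
\sv_K(F_1^\top X_{12}F_2)>n_D\sqrt{2\theta/\alpha}.
\]

\begin{theorem}\label{thm:rank}
Let $\nu$ and a positive definite $B$ be fixed, and let $\sP$ be the model \eqref{MM}.
\begin{enumerate}
\item[(i)] The rank test has size at most $\alpha$ for every $n$. If $h\le D$ and $\lambda\gg n^{-1/(4h-2)}$, its power tends to one.
\item[(ii)] If $\lambda\to0$, there are null models $\sP'$ with $\log\{1+\chi^2(\sP\|\sP')\}\le Cn\lambda^{4h-2}+C\lambda^6$ for large $n$, where the first term is absent if $h=\infty$. Hence no test is then consistent unless $h<\infty$ and $\lambda\gg n^{-1/(4h-2)}$.
\end{enumerate}
\end{theorem}

Let $h_K$ be the least $h$ for which there are at least $K$ rooted trees with at most $h$ nodes. Clearly $h(\nu,B)\ge h_K$. Equality is typical.

\begin{proposition}\label{prop}
Let $\nu$ be either a law on the $K$ pure profiles with positive weights $p$, or a Dirichlet law with parameter $\kappa$. Then $h(\nu,B)=h_K$ for Lebesgue almost every $(p,B)$, respectively $(\kappa,B)$. Moreover, $h(\nu,B)\le K$ whenever $B\,\E\pi$ has distinct entries.
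\end{proposition}

Table \ref{tab} lists the resulting boundaries. By Otter's count of rooted trees \cite{Otter}, $h_K\sim\log K/\log c_*$ with $c_*\approx2.956$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$K$&2&3--4&5--8&9--17&18--37&38--85\\
\midrule
Boundary for $\lambda$&$n^{-1/6}$&$n^{-1/10}$&$n^{-1/14}$&$n^{-1/18}$&$n^{-1/22}$&$n^{-1/26}$\\
\bottomrule
\end{tabular}
\caption{The signal-to-noise ratio at which the $K$th community of a generic model becomes detectable.}\label{tab}
\end{table}

\subsection{Weak eigenvalues in the presence of strong ones}

The same two tests apply when some eigenvalues are strong and others are weak. We model this by letting $B$ approach a singular matrix.

\begin{theorem}\label{thm:strong}
In \eqref{MM}, let $\lambda\ge1$ and $B=B_n\to B_\infty$, where $h(\nu,B_\infty)\le D$.
\begin{enumerate}
\item[(i)] For the problem of Section \ref{sec:group}, put $\tilde\gamma_n=\sqrt m\,\lambda^2\tr(B_n\Sigma B_n)$. If $\tilde\gamma_n\to\infty$, the power of the group test tends to one. If $\tilde\gamma_n\to0$, the total variation distance to the model with group law $\delta_{\bar\pi}$ tends to zero.
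\item[(ii)] Let $B_n$ be positive definite. If $n\,\sv_K(P_n)\gg\sqrt\theta$, the power of the rank test tends to one. If $n\,\sv_K(P_n)\ll\sqrt\theta$, the total variation distance to some null model tends to zero.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop}, $B_\infty$ may even have rank one. Since $d_K\asymp n\,\sv_K(P_n)$, the boundary in (ii) is $d_K/q\asymp n^{-1/2}$. Discarding the eigenvalues below the noise level can therefore cost a factor $\sqrt n$ in detectable signal.

\section{Roadmap of proofs and related works}\label{sec:road}

The proof of \eqref{chi} has three steps. The moments $\E_{\sP}\xi^G$ factor over the components of $G$. This gives an exact expansion of $\sP$ around $\sP'$, in which each term removes a set of nodes from $\sP'$ and places a signed graph on them. Next, we write each term as a conditional expectation under the joint law of $(z,X)$ in $\sP'$. Given $z$ the edges are independent, so the inner product of two terms can be computed edge by edge. It vanishes unless every edge of either graph touches the other graph. Finally, the sum over the remaining pairs is at most the exponential of a sum over connected graphs, and trees dominate that sum.

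Passing to the latent variables in this way is borrowed from the low-degree lower bounds of Schramm and Wein \cite{SW} and Sohn and Wein \cite{SoW}. Rush et al.\ \cite{RSWY} and Skeja et al.\ \cite{SGSW} use that approach to compare two planted models, and the coefficients in \cite{RSWY} also factor over components. Their conclusions concern polynomials of limited degree. Our expansion is exact and summable in all degrees, so it bounds every test. To obtain \eqref{LAN}, we check that the tree counts account for the whole second moment, as in small subgraph conditioning \cite{Janson}. The passage from pairs of models to the whole experiment follows Le Cam's method of gluing local approximations \cite{LeCam}.

The closest statistical result is that of Cammarata and Ke \cite{CK}, who test a mixed membership model against an Erd\H{o}s--R\'enyi graph. Below the noise level, their boundary corresponds to $k=2$ in Corollary \ref{cor}. Other results with an independent-edge null include those on cycle counts \cite{MNS,JKL}, on signed stars and four-cycles among tests of constant degree \cite{YZZ,BB}, and on the cluster expansion of the likelihood ratio for planted matchings \cite{WM}. Tree counts were used for consistent estimation of block models by Bickel, Chen and Levina \cite{BCL}. Dan \cite{Dan} studies two-sample problems in which all tree densities agree. The worst-case lower bound for the number of communities in \cite{JKLW} is consistent with Theorem \ref{thm:rank}, which allows $h=\infty$. For independent observations, the principle that the first unmatched moment sets the rate is known from Gaussian mixtures \cite{HK,WY} and multi-reference alignment \cite{BNR}. Our results show that trees play the role of moments in a network.

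Three limits of the results should be noted. The baseline is taken as known, although $Q$ can absorb an error in $\theta$ as large as the signal. Theorem \ref{thm:LeCam} needs $\lambda$ to decay polynomially. For two kernels with equal tree densities, we do not locate the constant value of $\lambda$ at which contiguity may end.

\begin{thebibliography}{99}\small
\bibitem{Airoldi} E. M. Airoldi, D. M. Blei, S. E. Fienberg and E. P. Xing (2008). Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9.
\bibitem{BNR} A. S. Bandeira, J. Niles-Weed and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2.
\bibitem{BB} K. Bangachev and G. Bresler (2025). Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.
\bibitem{BCL} P. J. Bickel, A. Chen and E. Levina (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39.
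\bibitem{CK} L. Cammarata and Z. T. Ke (2022). Power enhancement and phase transitions for global testing of the mixed membership stochastic block model. arXiv:2204.11109.
\bibitem{CR} D. M. Cifarelli and E. Regazzini (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18.
\bibitem{Dan} S. Dan (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
\bibitem{SIMPLE} J. Fan, Y. Fan, X. Han and J. Lv (2022). SIMPLE: statistical inference on membership profiles in large networks. \emph{J. R. Stat. Soc. Ser. B} 84.
\bibitem{RC} J. Fan, Y. Fan, J. Lv and F. Yang (2022). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.
\bibitem{GR} J. Greb\'ik and I. Rocha (2022). Fractional isomorphism of graphons. \emph{Combinatorica} 42.
\bibitem{HK} P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.
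\bibitem{Janson} S. Janson (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4.
\bibitem{JKL} J. Jin, Z. T. Ke and S. Luo (2021). Optimal adaptivity of signed-polygon statistics for network testing. \emph{Ann. Statist.} 49.
\bibitem{JKLW} J. Jin, Z. T. Ke, S. Luo and M. Wang (2020). Optimal estimation of the number of communities. arXiv:2009.09177.
\bibitem{LeCam} L. Le Cam (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem{Lovasz} L. Lov\'asz (2012). \emph{Large Networks and Graph Limits}. Amer. Math. Soc.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\bibitem{Otter} R. Otter (1948). The number of trees. \emph{Ann. of Math.} 49.
\bibitem{RSWY} C. Rush, F. Skerman, A. S. Wein and D. Yang (2022). Is it easier to count communities than find them? arXiv:2212.10872.
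\bibitem{SW} T. Schramm and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\bibitem{SGSW} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. S. Wein (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\bibitem{SoW} Y. Sohn and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{Proc. STOC}.
\bibitem{WM} T. L. H. Wee and C. Mao (2025). Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567.
\bibitem{WY} Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\bibitem{YZZ} X. Yu, I. Zadik and P. Zhang (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. \emph{Proc. COLT}.
\end{thebibliography}

\newpage
\appendix
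\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Theorems \ref{thm:pair}--\ref{thm:strong}}

\subsection{Technical preparations}

Let $\E_0$ denote expectation under independent Bernoulli$(\theta_e)$ edges. In a latent model, given $z$, the edge $x_e$ has density $1+b_e\xi_e$ with respect to this baseline. Put $\eta_e=\xi_e-b_e$. Since $|\xi_e|,|\eta_e|\le v_e^{-1/2}$ and $q\le\sqrt n$,
\begin{equation}\label{basic}
\beta\le\e\le\lambda/c_0,\qquad \beta|\xi_e|\vee\beta|\eta_e|\le\e,\qquad
\E[\xi_e^2\mid z]\le2,\qquad \E[\eta_e^2\mid z]=1+O(\e).
\end{equation}
The density of $\sP$ with respect to the baseline is
\begin{equation}\label{density}
L_{\sP}=\E_z\prod_e(1+b_e\xi_e)=\sum_G(\E_{\sP}\xi^G)\,\xi^G .
\end{equation}
The coefficient $\E_{\sP}\xi^G=\E_z\prod_{e\in G}b_e$ has modulus at most $\beta^{|G|}$ and factors over the components of $G$.

We use four lemmas, which are proved in Section \ref{sec:lemmas}.

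\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] At most $(4n)^k$ connected graphs with $k$ edges contain a given node. At most $k^2(4n)^k$ connected graphs with $k$ edges contain a cycle.
\item[(b)] Let $F$ be a nonempty graph or a single node. At most $C_Ln^j$ connected graphs $U\supseteq F$ have $|U|\le L$ and $|U|-|F|=j$.
\item[(c)] Let $\lambda\le1$. For real numbers $(f_T)_{T\in\cT_D}$, summing over connected $U$ with $|U|\le L$,
\[
\sum_U\beta^{2|U|}\sum_{T\subseteq U,\ T'\subsetneq U}|f_Tf_{T'}|\le C_L\,\lambda\sum_Tf_T^2\beta^{2|T|}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:CLT}
Fix $D$ and let $\lambda\to0$. Put $S=\sum_{T\in\cT_D}a_T\xi^T$ and $\|a\|^2=\sum_Ta_T^2$. Under any sequence of latent models of strength $\lambda$, we have $\var(S)\le C\|a\|^2$. If $|a_T|\le C\beta^{|T|}$ and $\|a\|\to s<\infty$, then $S-\E S$ converges in law to $N(0,s^2)$.
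\end{lemma}

The next two lemmas hold for all $\lambda$.

\begin{lemma}\label{lem:var}
Let $\cA$ be a set of $N$ trees, possibly rooted, with a fixed number $k\ge0$ of edges. Let $\psi_T\in[-1,1]$ depend only on the types of the nodes of $T$. Then $\var(\sum_{T\in\cA}\psi_T\xi^T)\le CN(1\vee\lambda)^{2k}$. If all the trees share a node, the second moment obeys the same bound.
\end{lemma}

\begin{lemma}\label{lem:feature}
In model \eqref{MM}, let $\phi$ be formed as in \eqref{feature} from $N$ copies of a rooted tree with $k$ edges. Suppose that $N\beta^{2k}\gg(1\vee\lambda)^{2k}$, and that $\beta^{-k}\E[\pi_l\xi^T]\to u\ne0$ for a copy $T$ with root $l$. Then
\[
\Pi^\top\phi/\|\phi\|=\varkappa\,\{u+o_P(1)\},\qquad \varkappa\gtrsim_P\sqrt N\beta^k/(1\vee\lambda)^k .
\]
When $N\asymp n^{k+1}$, the last expression is of order $\sqrt n\,(1\wedge\lambda)^k$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:pair} and Corollary \ref{cor}}

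In this proof $z$ and $b_e$ are those of $\sP'$, and $\E'$ is expectation over $(z,X)$ under $\sP'$. Put $L=L_{\sP}/L_{\sP'}$.

\emph{Step 1: expansion around $\sP'$.} For a connected graph $U$, put $\Delta(U)=\E_{\sP}\xi^U-\E_{\sP'}\xi^U$. For any graph $G$, let $\Delta(G)$ be the product of $\Delta$ over its components, with $\Delta(\emptyset)=1$. On each component of a graph $F$, write $\E_{\sP}\xi^U=\E_{\sP'}\xi^U+\Delta(U)$, and multiply out. This gives
\[
\E_{\sP}\xi^F=\sum_G\Delta(G)\,\E_{\sP'}\xi^{F\setminus G},
\]
where $G$ runs over the unions of components of $F$. Insert this into \eqref{density}. For fixed $G$, the graph $F\setminus G$ runs over all graphs that avoid $V(G)$. Write $e\sim G$ if $e$ has an endpoint in $V(G)$. Then
\[
L_{\sP}=\sum_G\Delta(G)\,\xi^G\;\E_z\prod_{e\not\sim G}(1+b_e\xi_e).
\]
By Bayes' formula, $L=\E'[R\mid X]$, where
\[
R=\sum_G\Delta(G)R_G,\qquad R_G=\xi^G\prod_{e\sim G}(1+b_e\xi_e)^{-1}.
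\]
Jensen's inequality gives $1+\chi^2(\sP\|\sP')=\E'L^2\le\E'R^2$.

\emph{Step 2: inner products.} The expectation $\E'[R_GR_{G'}\mid z]$ is a product over all pairs $e$. If $e\not\sim G$ and $e\not\sim G'$, the factor is $1$. If $e\sim G$ and $e\not\sim G'$, the density cancels, so the factor is $0$ for $e\in G$ and $1$ otherwise. The same holds with $G,G'$ exchanged. Hence the product vanishes unless $G,G'$ are \emph{linked}, meaning that every edge of each has an endpoint in the other.

If $e\sim G$ and $e\sim G'$, the factor is $\E_0[\xi_e^j/(1+b_e\xi_e)]$, where $j$ is the number of the two graphs that contain $e$. Put $g_e=\E_0[\xi_e^2/(1+b_e\xi_e)]\le(1-\e)^{-1}$. The factor equals $g_e$, $-b_eg_e$ and $1+b_e^2g_e$ for $j=2,1,0$, respectively. At most $2n|G\cup G'|$ pairs $e$ are of this kind. Therefore
\[
|\E'R_GR_{G'}|\le\beta^{|G\triangle G'|}\rho^{|G\cup G'|},\qquad
\rho=(1-\e)^{-1}e^{2\lambda^2/(1-\e)}=1+O(\lambda).
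\]
Put $\delta(G)=\Delta(G)/\beta^{|G|}$, so that $|\delta(G)|\le2^{|G|}$. Since $|G|+|G'|+|G\triangle G'|=2|G\cup G'|$,
\[
\E'R^2\le\sum_{G,G'\text{ linked}}|\delta(G)\delta(G')|\,(\rho\beta^2)^{|G\cup G'|}.
\]

\emph{Step 3: summation.} The summand factors over the components of $G\cup G'$, and each component of a linked pair contains edges of both graphs. Using $\prod(1+x_i)\le\exp\sum x_i$, we obtain
\begin{equation}\label{polymer}
\log\E'R^2\le\sum_{U\text{ connected}}(\rho\beta^2)^{|U|}\sum_{\substack{G\cup G'=U\\G,G'\ne\emptyset}}|\delta(G)\delta(G')| .
\end{equation}
The inner sum is at most $(2+2+4)^{|U|}$. It vanishes unless $U$ contains one of the $m$ nodes outside which the models agree. Choose $\lambda_0$ so small that $\rho\le2$ and $128\lambda_0^2\le1$. By Lemma \ref{lem:count}(a), the graphs $U$ with more than $D$ edges contribute at most $2m(64\lambda^2)^{D+1}$. Those with a cycle contribute at most $\sum_{k\ge3}k^2(64\lambda^2)^k\le C\lambda^6$.

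It remains to consider $U\in\cT_D$. The terms with $G=G'=U$ sum to at most $\rho^D\sigma_D^2$. In any other term, one graph, say $G'$, differs from $U$. Take components $T$ of $G$ and $T'$ of $G'$. Then $|\delta(G)\delta(G')|\le4^D|\delta(T)\delta(T')|$ and $T'\subsetneq U$. By Lemma \ref{lem:count}(c), these terms sum to at most $C_D\lambda\sigma_D^2$. This proves (i), after decreasing $\lambda_0$ if necessary.

\emph{Step 4: proof of (ii).} We may assume $\sigma_D\to\sigma\in[0,\infty]$. Let $S$ be the sum in \eqref{LAN}. Its mean is $0$ under $\sP'$ and $\sigma_D^2$ under $\sP$. If $\sigma=\infty$, the variance bound of Lemma \ref{lem:CLT} and Chebyshev's inequality give $\TV\to1$.

Let $\sigma<\infty$. Since $|\Delta(T)|\le2\beta^{|T|}$, Lemma \ref{lem:CLT} shows that $S$ converges to $N(0,\sigma^2)$ under $\sP'$ and to $N(\sigma^2,\sigma^2)$ under $\sP$. The ratio of these limit laws is $g(s)=e^{s-\sigma^2/2}$. Put $g_M=g\wedge M$ and let $Z\sim N(0,\sigma^2)$. By (i), $\limsup\E'L^2\le e^{\sigma^2}=\E g(Z)^2$. Hence
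\[
\limsup\E'\{L-g_M(S)\}^2=\limsup\{\E'L^2-2\E_{\sP}g_M(S)+\E'g_M(S)^2\}\le\E\{g(Z)-g_M(Z)\}^2 .
\]
Letting $M\to\infty$ gives $L-g(S)=o_P(1)$. As $S$ is tight, \eqref{LAN} follows. Since $L$ is bounded in $L^2$, we get $\TV=\frac12\E'|L-1|\to\frac12\E|g(Z)-1|=2\Phi(\sigma/2)-1$. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Let $k<\infty$ and argue along subsequences. If $n\lambda^{2k}=O(1)$, apply (ii) with $D=k$, using $N_\tau\sim n^{k+1}/\aut(\tau)$. If $n\lambda^{2k}\to\infty$, sum $\xi^T$ over the copies of a tree with $k$ edges on which the densities differ. By Lemma \ref{lem:var}, the squared difference of the two means, divided by either variance, is at least $cn(1\wedge\lambda)^{2k}\to\infty$. So $\TV\to1$. If $k=\infty$, let $D\to\infty$ in \eqref{chi} at fixed $n$. This gives $\log(1+\chi^2)\le C_0\lambda^6$ in both directions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LeCam}}

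It suffices to show that the Le Cam distance tends to zero along subsequences on which each $N_\tau\beta^{2|\tau|}$ has a limit in $[0,\infty]$. Coordinates with limit $0$ have means that vanish uniformly, and we delete them from the Gaussian model. For the others, put $S_\tau=N_\tau^{-1/2}\sum\xi^T$, summing over the copies of $\tau$. Let $S=(S_\tau)$ and $\vartheta(\sP)=\E_{\sP}S$, so that $\mathsf G_{\sP}=N(\vartheta(\sP),I)$.

\emph{From the network to the Gaussian model.} For the retained trees, $N_\tau^{-1/2}\le C\beta^{|\tau|}$. By Lemma \ref{lem:CLT} and the Cram\'er--Wold device, $S-\vartheta(\sP_n)$ converges in law to $N(0,I)$ along every sequence $\sP_n$. Let $Z$ be an independent standard normal vector. For fixed $s>0$, the density of $S-\vartheta(\sP_n)+sZ$ converges pointwise, and hence in $L^1$, to that of $N(0,(1+s^2)I)$. The convergence is uniform because $\sP_n$ is arbitrary. So if $s_n\to0$ slowly enough, the law of $\tilde S=S+s_nZ$ is uniformly close to $\mathsf G_{\sP}$ in total variation. This defines $\mathsf K_n$.

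\emph{Pairwise sufficiency.} We claim that for each constant $A$,
\begin{equation}\label{suff}
\sup_{\|\vartheta(\sP)-\vartheta(\sP')\|\le A}\ \E_{\sP}\TV\big\{\sP(X\in\cdot\mid\tilde S),\ \sP'(X\in\cdot\mid\tilde S)\big\}\to0 .
\end{equation}
Take a sequence of such pairs, with means $\vartheta,\vartheta'$. The ratio $L=d\sP/d\sP'$ is also the likelihood ratio of $(X,\tilde S)$. Thus the expectation in \eqref{suff} equals $\frac12\E'|L-\E'[L\mid\tilde S]|$, which is at most $\E'|L-g(\tilde S)|$ for every function $g$. We have $\sigma_D^2=\|\vartheta-\vartheta'\|^2+o(1)$. By Lemma \ref{lem:CLT}, the deleted trees contribute $o_P(1)$ to \eqref{LAN}. Theorem \ref{thm:pair} therefore gives $\E'L^2\le C$ and
\[
\log L=\langle\vartheta-\vartheta',\tilde S-\vartheta'\rangle-\tfrac12\|\vartheta-\vartheta'\|^2+o_P(1).
\]
Let $g(\tilde S)$ be the exponential of the first two terms, truncated at $M$. Then $\E'|L-g(\tilde S)|\le C/M+o(1)$, which proves \eqref{suff}.

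\emph{From the Gaussian model to the network.} For each $n$, choose a maximal family of kernel models $\sP^1,\sP^2,\ldots$ whose means $\vartheta(\sP^j)$ are at mutual distance at least $1$. The family is finite. Let $j(y)$ index a mean nearest to $y$. Given $y$, let $\mathsf K'_n$ draw a graph from $\sP^{j(y)}(X\in\cdot\mid\tilde S=y)$.

Suppose first that the input is $\tilde S$, generated under $\sP$. On the event $\|\tilde S-\vartheta(\sP)\|\le A$, the mean with index $j(\tilde S)$ lies within $2A+1$ of $\vartheta(\sP)$. The number of such indices is bounded in terms of $A$ and the dimension. By \eqref{suff}, the law of the output is within
\[
\sP\{\|\tilde S-\vartheta(\sP)\|>A\}+o(1)
\]
of $\sP$ in total variation, uniformly in $\sP$. Let $n\to\infty$ and then $A\to\infty$. Replacing the input by a draw from $\mathsf G_{\sP}$ adds only $o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:group}}

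Put $g_\tau=Bu_\tau$ and $s_\tau=\lambda^{2\ell(\tau)}(m/n)^{r(\tau)}\asymp\omega_\tau$. Call $\tau$ \emph{active} if $\Sigma g_\tau\ne0$. Let $s_*$ be the largest $s_\tau$ over active trees with at most $D$ nodes, or $0$ if there are none. Then
\begin{equation}\label{gamma}
\gamma_n^2=\frac m2\sum_{\tau,\tau'}\omega_\tau\omega_{\tau'}(g_\tau^\top\Sigma g_{\tau'})^2\asymp ms_*^2 .
\end{equation}

\emph{Part (i).} The two models agree outside $\cM$. By Theorem \ref{thm:pair}, it suffices to show $\sigma_D^2=(1+o(1))\gamma_n^2+o(1)$.

Let $T\in\cT_D$. A \emph{branch} at a marked node $i$ is a component of $T-i$, rooted at the neighbor of $i$. Call $T$ \emph{long} if it has two disjoint active branches $\tau,\tau'$, attached at marked nodes that lie in neither of them, and $|T|>\ell(\tau)+\ell(\tau')$. Such a tree has at least $1+r(\tau)+r(\tau')$ marked nodes. There are at most $n^{|T|+1}(m/n)^r$ copies of a tree with $r$ marked nodes, so
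\begin{equation}\label{long}
\sum_{T\text{ long}}\beta^{2|T|}\le Cm\lambda^2s_*^2 .
\end{equation}
If a marked node $i$ has exactly two branches $\tau,\tau'$, put $\Gamma(T,i)=g_\tau^\top\Sigma g_{\tau'}$. Otherwise put $\Gamma(T,i)=0$. We claim that
\begin{equation}\label{short}
\Delta(T)^2=\beta^{2|T|}\sum_i\Gamma(T,i)^2\qquad\text{if $T$ is not long.}
\end{equation}

To prove this, write $\pi_i=\bar\pi+\tilde\pi_i$ at the marked nodes and expand $\E\prod_{ij\in T}\pi_i^\top B\pi_j$. The term with no $\tilde\pi$ is the null density. Consider any other nonzero term, and let $I$ be the set of nodes whose $\tilde\pi_i$ occurs in it. Since $\E\tilde\pi_i=0$, each $i\in I$ carries $\tilde\pi_i$ on at least two edges. If such an edge leads into a branch $\tau$ that is disjoint from $I$, integrating over that branch gives the factor $\tilde\pi_i^\top g_\tau$. This factor vanishes almost surely unless $\tau$ is active.

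If $|I|\ge2$, take $i,i'\in I$ at maximal distance. Each has such a branch pointing away from the other, so $T$ is long. If $I=\{i\}$, then $i$ has at least two active branches. So either $T$ is long or the term equals $\Gamma(T,i)$. Finally, if $\Gamma(T,i)$ and $\Gamma(T,i')$ are both nonzero with $i\ne i'$, the branches pointing away from each other show that $T$ is long. This proves \eqref{short}.

Now count the pairs $(T,i)$ by choosing $i$ and then the two branches, which counts each pair twice. A rooted tree $\tau$ has $(1+o(1))\omega_\tau\beta^{-2\ell(\tau)}$ copies that avoid any bounded set of nodes. By \eqref{long} and \eqref{short},
\[
\sigma_D^2=(1+o(1))\frac m2\sum_{\ell(\tau)+\ell(\tau')\le D}\omega_\tau\omega_{\tau'}(g_\tau^\top\Sigma g_{\tau'})^2+O(m\lambda^2s_*^2).
\]
The terms of \eqref{gamma} that are missing here sum to $O(m\lambda^{2D+2})=o(1)$. This proves (i).

\emph{Part (ii), size.} Let $\mathcal F$ be generated by all the profiles and the graph on $\cR$. Under the sharp null, condition on $\mathcal F$ and on the values $|x_{il}-x_{jl}|$. The nonzero differences $x_{il}-x_{jl}$ are then independent symmetric signs. Hence $\E\Psi_\tau^2\le1$, and Markov's inequality with a union bound gives the size.

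\emph{Part (ii), power.} We first give a criterion that holds for all $\lambda$. For a given $\tau$, put $f=\phi_\tau/\|\phi_\tau\|$ and $d_{al}=\xi_{il}-\xi_{jl}$. Then $\Psi_\tau=W/\sqrt{2V}$, where
\[
W=\sum_a\sum_{l\ne l'}d_{al}d_{al'}f_lf_{l'},\qquad V=\sum_a\sum_{l\ne l'}d_{al}^2d_{al'}^2f_l^2f_{l'}^2 .
\]
Given $\mathcal F$, the $d_{al}$ are independent, with means $c_{al}=\beta(\pi_i-\pi_j)^\top B\pi_l$ and bounded second moments. Put $\hat\Sigma=\sum_a(\pi_i-\pi_j)(\pi_i-\pi_j)^\top$, $w=\beta B\Pi^\top f$, and
\[
\cE_\tau=\sum_a\Big(\sum_lc_{al}f_l\Big)^2=w^\top\hat\Sigma w,\qquad
\cE'=\sum_a\max_lc_{al}^2\le\beta^2\tr(B\hat\Sigma B).
\]
Split $W$ into its constant, linear and quadratic parts in the variables $d_{al}-c_{al}$. This gives
\[
\E[W\mid\mathcal F]\ge\cE_\tau-\cE',\qquad \var(W\mid\mathcal F)\le C(m+\cE_\tau+\cE'),\qquad \E[V\mid\mathcal F]\le Cm .
\]
So the power tends to one if, for some $\mathcal F$-measurable choice of $\tau$,
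\begin{equation}\label{criterion}
(\sqrt m+\cE')/\cE_\tau=o_P(1).
\end{equation}
By the law of large numbers on the range of $\Sigma$, we have $\hat\Sigma\succeq cm\Sigma$ with probability tending to one.

Now let $\gamma_n\to\infty$. Along a subsequence, one active tree $\tau$ attains $s_*$. The subtree $\tau'$ below any non-root node has $s_{\tau'}>s_*$, so it is inactive, and $\pi^\top g_{\tau'}=\bar\pi^\top g_{\tau'}$ for $\mu$-almost every $\pi$. By induction in \eqref{u}, $\E[\pi_l\xi^T]=\beta^{|\tau|}u_\tau$ under the alternative too. The number $N$ of copies of $\tau$ in $\cR$ satisfies $N\beta^{2|\tau|+2}\asymp s_*\gg m^{-1/2}$. So Lemma \ref{lem:feature} applies and gives $w^\top\Sigma w\gtrsim_Ps_*$. Hence $\cE_\tau\gtrsim_Pms_*\gg\sqrt m$, while $\cE'=O(1)$. This is \eqref{criterion}.

\emph{Part (iii).} Let $\tau^{+}$ and $\tau^{++}$ be formed by joining a new marked node to the roots of one and two copies of $\tau$, respectively. In every model \eqref{MM},
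\[
V_\tau:=t(\tau^{++})-t(\tau^+)^2=\var_\mu(\pi^\top g),\qquad g=\beta^{-|\tau|}B\,\E[\pi_l\xi^T],\quad\|g\|_\infty\le1 .
\]
So $V_\tau\le Kc_{1n}^2$ under the non-sharp null. Estimate each density by the average of $\beta^{-|T|}\xi^T$ over its copies, truncated to $[-1,1]$. By Lemma \ref{lem:var}, the resulting estimator satisfies $\E(\hat V_\tau-V_\tau)^2\le C/(ms_\tau^2)$, uniformly over models. Reject if
\[
\hat V_\tau>Kc_{1n}^2+\{Cn_D/(\alpha ms_\tau^2)\}^{1/2}\quad\text{for some $\tau$ with $\ell(\tau)\le D$.}
\]
Markov's inequality gives the size. For the tree used in (ii), $V_\tau=g_\tau^\top\Sigma g_\tau$ is a positive constant and $ms_\tau^2\to\infty$. So the power tends to one. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

\emph{Part (i).} Given $H$, the matrices $F_1,F_2$ are independent of $X_{12}$. Under both hypotheses, therefore,
\[
\E\|F_1^\top(X_{12}-H_{12})F_2\|_F^2\le2\theta n_D^2 .
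\]
Under the null, $F_1^\top H_{12}F_2$ has rank at most $K-1$. Weyl's and Markov's inequalities give the size.

Under the alternative, choose $K$ trees with at most $h$ nodes whose vectors $u_\tau$ are linearly independent. Let $\Pi_s$ consist of the rows of $\Pi$ in $\mathcal N_s$. Since $\sqrt n(1\wedge\lambda)^{h-1}\to\infty$, Lemma \ref{lem:feature} applies to these $K$ columns and gives $\sv_K(\Pi_s^\top F_s)\gtrsim_P\sqrt n(1\wedge\lambda)^{h-1}$. Hence
\begin{equation}\label{svK}
\sv_K(F_1^\top H_{12}F_2)\ge\sv_K(\Pi_1^\top F_1)\,\sv_K(P_n)\,\sv_K(\Pi_2^\top F_2)\gtrsim_Pn\,\sv_K(P_n)(1\wedge\lambda)^{2h-2}.
\end{equation}
As $n\,\sv_K(P_n)\ge c\sqrt{n\theta}\,\lambda$, the right side is much larger than $\sqrt\theta$. So the power tends to one.

\emph{Part (ii).} Note that $h\ge2$. Choose $a\ne0$ orthogonal to every $u_\tau$ with $\ell(\tau)<h$. In particular $a^\top\E\pi=0$, so $a$ is not a multiple of $\one$. Choose $x$ with $x^\top\one=0$ and $x^\top a=1$. The matrix
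\[
P_n'=P_n-\frac{aa^\top}{a^\top P_n^{-1}a}=\theta\one\one^\top+\sqrt v\,\beta B',\qquad B'=B-c_naa^\top,
\]
has rank $K-1$. By Cauchy--Schwarz, $1\le(a^\top P_n^{-1}a)(x^\top P_nx)$, which gives $0<c_n\le x^\top Bx$. Let $\sP'$ be the model with matrix $P_n'$ and the same $\nu$. Both models have strength $C\lambda$. For large $n$, Condition \ref{cond} holds at this strength and $\sP'$ belongs to the null.

We have $B'u_\tau=Bu_\tau$ for $\ell(\tau)<h$. By induction in \eqref{u}, these vectors $u_\tau$ are the same in both models. A tree with at most $2h-1$ nodes has a node, its centroid, whose removal leaves components $\tau_j$ with at most $h-1$ nodes each. Its density is $\E\prod_j\pi^\top Bu_{\tau_j}$, which is the same in both models. Thus $\sigma_{2h-2}=0$, and \eqref{chi} with $D=2h-2$ gives the bound. If $h=\infty$, all tree densities agree, and we let $D\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

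\emph{Part (i).} Choose $K$ unmarked trees with at most $D$ nodes whose vectors $u_\tau$, computed from $B_\infty$, are linearly independent. For these trees, Lemma \ref{lem:feature} holds with $\varkappa\gtrsim_P\sqrt n$. Summing over them,
\[
\sum_\tau\cE_\tau\gtrsim_P\lambda^2\tr(B_n\hat\Sigma B_n).
\]
The right side is at least $n\cE'$. With probability tending to one, it is also at least $c\sqrt m\,\tilde\gamma_n$. So if $\tilde\gamma_n\to\infty$, then \eqref{criterion} holds for the tree with the largest $\cE_\tau$.

For the converse, condition on the profiles outside $\cM$. The null then has independent edges, and we take it as a new baseline. Its edge variances are at least $c_0^2v$, by Condition \ref{cond}. Almost surely $(\pi-\bar\pi)(\pi-\bar\pi)^\top\preceq C\Sigma$ under $\mu$. So the alternative has strength $\lambda'$ relative to the new baseline, where $\lambda'^2=C\lambda^2\tr(B_n\Sigma B_n)$. The mean of $\xi^U$ vanishes if $U$ is a single edge or avoids $\cM$. By \eqref{density}, Parseval's identity and Lemma \ref{lem:count}(a),
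\[
1+\chi^2=\sum_G(\E\xi^G)^2\le\exp\sum_{U\text{ connected}}(\E\xi^U)^2\le\exp\Big\{m\sum_{k\ge2}(4\lambda'^2)^k\Big\}.
\]
If $\tilde\gamma_n\to0$, this tends to one, uniformly in the conditioning. Averaging proves the claim.

\emph{Part (ii).} The power follows from \eqref{svK}, with the trees chosen as in (i). For the converse, replace the smallest eigenvalue of $P_n$ by $0$. Each entry of $H$ changes by $o(\sqrt\theta/n)$, which is $o(\theta)$, so the new model belongs to the null. Given the profiles, the two models are product laws, and the chi-square divergences of their edges sum to $o(1)$. \qed

\section{Proofs of Proposition \ref{prop} and the key lemmas}\label{sec:lemmas}

\subsection{Proof of Proposition \ref{prop}}

Let $\rho_1,\ldots,\rho_K$ be the first $K$ rooted trees in an order of nondecreasing size, so that $\ell(\rho_K)=h_K$. We show that $\det(u_{\rho_1},\ldots,u_{\rho_K})$ does not vanish identically.

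For pure profiles, $u_\tau=\diag(p)f_\tau$, where $f_\tau(k)=\prod_j(Af_{\tau_j})_k$ and $A=B\diag(p)$. The determinant of the matrix $(f_{\rho_i}(k))_{i,k}$ is a polynomial in $A$. Let $A^0_{kl}$ be the number of children of the root of $\rho_k$ whose subtree is isomorphic to $\rho_l$. The matrix $A^0$ is strictly lower triangular. At $A=A^0$, induction shows that $f_{\rho_i}(k)$ counts the maps from $\rho_i$ to $\rho_k$ that preserve the root and the parent relation.

Classify these maps by their images, as is usual for homomorphism counts \cite{Lovasz}. An image is a subtree of $\rho_k$ containing the root, and it is isomorphic to some $\rho_j$ with $j\le i\wedge k$. Hence
\[
f_{\rho_i}(k)=\sum_{j\le i\wedge k}\mathrm{sur}(i,j)\,\mathrm{sub}(j,k),
\]
where $\mathrm{sur}(i,j)$ counts the maps from $\rho_i$ onto $\rho_j$, and $\mathrm{sub}(j,k)$ counts such subtrees of $\rho_k$ isomorphic to $\rho_j$. Both matrices are triangular with positive diagonal. So the determinant is nonzero at $A^0$.

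Now take $p_l\propto s^l$, $B_{kk}=0$, and $B_{kl}=B_{lk}=A^0_{kl}/p_l$ for $l<k$. Then $B\diag(p)\to A^0$ as $s\to0$. So $\det(u_{\rho_1},\ldots,u_{\rho_K})$ is a nonzero polynomial in $p$ and the symmetric matrix $B$, and its zero set is null. For Dirichlet profiles it is a rational function of $(\kappa,B)$. With $\kappa=sp$ and $s\to0$, it tends to its value for pure profiles, so it is again not identically zero.

For the last claim, put $b=B\,\E\pi$. The stars rooted at their centers give the vectors $\E[\pi(\pi^\top b)^j]$ for $0\le j<K$. For pure profiles they span $\R^K$, by the Vandermonde determinant. For Dirichlet profiles, put $\kappa_0=\sum_l\kappa_l$. For small $s$, the identity $\E(1-s\pi^\top b)^{-\kappa_0}=\prod_l(1-sb_l)^{-\kappa_l}$ holds \cite{CR}. Applying it with $\kappa_k$ increased by one gives
\[
\E\big[a^\top\pi\,(1-s\pi^\top b)^{-\kappa_0-1}\big]=\prod_l(1-sb_l)^{-\kappa_l}\sum_k\frac{a_k\kappa_k}{\kappa_0(1-sb_k)} .
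\]
If $a$ is orthogonal to the $K$ vectors, the left side is $O(s^K)$. Then $\sum_ka_k\kappa_kb_k^j=0$ for $0\le j<K$, so $a=0$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

(a) Take a spanning tree rooted at the given node, and attach each remaining edge as a new leaf. This represents the graph as the image of a plane rooted tree with $k$ edges. There are at most $4^k$ such trees, and at most $n^k$ maps of each into $[n]$ with a given image of the root. Deleting an edge from a cycle leaves a connected graph with $k-1$ edges and at most $k$ nodes. This gives the second bound.

(b) Since $U$ is connected, it has at most $j$ nodes outside $F$.

(c) Use $2|f_Tf_{T'}|\le\lambda f_T^2+\lambda^{-1}f_{T'}^2$. Each $U$ has boundedly many subtrees. By (b), $\sum_{U\supseteq T}\beta^{2|U|}\le C\beta^{2|T|}$ and $\sum_{U\supsetneq T'}\beta^{2|U|}\le C\lambda^2\beta^{2|T'|}$. \qed

\subsection{Proof of Lemma \ref{lem:CLT}}

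Define $b^F$ and $\eta^F$ like $\xi^F$. Substituting $\xi_e=b_e+\eta_e$ gives
\[
S=S_0+\sum_Fc_F\,\eta^F,\qquad S_0=\sum_Ta_T\eta^T,\qquad c_F=\sum_{T\supsetneq F}a_Tb^{T\setminus F}.
\]
Given $z$, the variables $\eta^F$ are orthogonal and have bounded second moments. For $F\ne\emptyset$, Cauchy--Schwarz and Lemma \ref{lem:count}(b) give $c_F^2\le C\lambda^2\sum_{T\supsetneq F}a_T^2$. Trees with no common node give independent terms of $c_\emptyset$, so in the same way
\[
\var(c_\emptyset)\le\sum_{i\in[n]}\Big(\sum_{T:\,i\in V(T)}|a_T|\beta^{|T|}\Big)^2\le C\lambda^2\|a\|^2 .
\]
Thus $\E(S-\E S-S_0)^2\le C\lambda^2\|a\|^2$. Given $z$, the variable $S_0$ has mean zero and variance $(1+O(\e))\|a\|^2$. This proves the variance bound.

It remains to show that the conditional cumulants of $S_0$ of each order $k\ge3$ tend to zero, uniformly in $z$. Put $f_T=a_T/\beta^{|T|}=O(1)$ and $\zeta_e=\beta\eta_e$, so that $S_0=\sum_Tf_T\zeta^T$. The joint cumulant of $\zeta^{T_1},\ldots,\zeta^{T_k}$ vanishes unless $U=\bigcup_iT_i$ is connected. In each nonzero term of the moment--cumulant formula, every edge of $U$ occurs at least twice in some block. By \eqref{basic}, $|\zeta_e|\le\e$ and $\E[\zeta_e^2\mid z]\le2\beta^2$. So the joint cumulant vanishes if $\sum_i|T_i|<2|U|$, and otherwise has modulus at most
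\[
C\beta^{2|U|}\e^{\sum_i|T_i|-2|U|}.
\]
The tuples with $T_1=\cdots=T_k$ therefore contribute $O(\e\|a\|^2)$. In any other tuple, some $T_i$ differs from $U$, and $|f_{T_1}\cdots f_{T_k}|\le C|f_{T_i}f_{T_j}|$ for any $j\ne i$. By Lemma \ref{lem:count}(c), these tuples contribute $O(\lambda\|a\|^2)$. Hence all moments of $S_0$ converge to those of $N(0,s^2)$. \qed

\subsection{Proofs of Lemmas \ref{lem:var} and \ref{lem:feature}}

For Lemma \ref{lem:var}, trees with no common node give independent terms. Suppose that $T,T'$ share a node and exactly $j$ edges. By \eqref{basic}, both the mean of the product of their terms and the product of their means are $O(\beta^{2(k-j)})$. By Lemma \ref{lem:count}(b), each $T$ has $O(n^{k-j})$ such partners $T'$. Summing over $j$ gives the bound $CN\sum_{j=0}^k\lambda^{2(k-j)}$ in both claims.

For Lemma \ref{lem:feature}, apply Lemma \ref{lem:var} with $\psi_T$ equal to a coordinate of the profile of the root. This gives $\Pi^\top\phi=N\beta^k\{u+o_P(1)\}$. The second-moment bound, applied to each $\phi(l)$, gives $\E\|\phi\|^2\le CN(1\vee\lambda)^{2k}$. Take $\varkappa=N\beta^k/\|\phi\|$. \qed

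\end{document}
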